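\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs,enumitem,pifont}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Optimal Piecewise Linear Approximation for Learned Indexes: Linear Time and Constant Workspace on Read-Only Keys}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many learned indexes are built by cutting a sorted key array into line segments that predict every rank within an error $\epsilon$. Two kinds of linear-time algorithms are available for this task. Optimal ones minimize the number of segments but may store linearly many points. Greedy ones store $O(1)$ words but produce more segments.
We show that this choice is unnecessary when earlier keys can be read again, as they can when an index is built over a stored array.
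We give a deterministic online algorithm that finds the minimum number of segments on every input, in $O(n)$ total time and with $O(1)$ words of workspace. For polynomial pieces of any fixed degree, a Las Vegas algorithm achieves the same guarantees with expected linear time.
We also prove two lower bounds for algorithms with $S\geq\log_2 n$ bits of workspace and integer $1\leq\epsilon\leq n/8$. Tracking the extreme feasible slopes, as the standard optimal algorithms do, takes $\Omega(n\log n/\log S)$ time. Moreover, every optimal online algorithm spends $\Omega(n/S)$ expected reads on some single key, so in constant workspace both rereading and amortization are necessary.
\end{abstract}

\section{Introduction}\label{sec:intro}

A \emph{learned index} replaces part of a search tree by a model that predicts the position of a key in a sorted array~\cite{kraska}. In the PGM-Index~\cite{pgm} and the FITing-Tree~\cite{fit}, the model is an error-bounded piecewise linear approximation ($\epsilon$-PLA). The array is cut into segments, and each segment stores a line that is correct to within $\epsilon$ positions. The number of segments determines the size of the index.

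Qin et al.~\cite{qin} recently compared the two families of algorithms that compute such models.
\ding{182}~\textbf{Optimal algorithms}, namely O'Rourke's ParaOptimal~\cite{orourke}, SlideFilter~\cite{slide} and OptimalPLR~\cite{xie}, minimize the number of segments. They maintain convex hulls, which can occupy $\Theta(n)$ words.
\ding{183}~\textbf{Greedy algorithms}, such as SwingFilter~\cite{slide} and GreedyPLR~\cite{xie}, force each line through a pivot. They need $O(1)$ words, but the indexes they build in the benchmark of~\cite{qin} are about $1.2$ to $1.4$ times larger.
Both families run in linear time. Both are also \emph{online}: they decide whether a key joins the current segment before looking at the next key.

These algorithms were designed for streams, where a discarded point is lost. An index builder is in a different position, because the keys are the data being indexed and remain available. This leads to our question:
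\textbf{\emph{if the keys stay readable, can an online algorithm be optimal within the time and space bounds of a greedy one?}}

We prove that it can (Table~\ref{tab:summary}). Our algorithm never computes the set of feasible lines. It follows at most four fixed slopes, much as the FRS algorithm of~\cite{qin} follows one. The slopes are chosen so that, once all of them fail, about half of the remaining constraints can be discarded. The discarded constraints form contiguous blocks, so the surviving ones are always described by a few index ranges.

\begin{table*}[t]
\centering
\caption{Algorithms for error-bounded fitting of $n$ sorted points. All bounds are for worst-case inputs.}
\label{tab:summary}
\begin{tabular}{lcccccc}
\toprule
\textbf{Method} & \textbf{Degree} & \textbf{Optimal} & \textbf{Online} & \textbf{Total time} & \textbf{Words} & \textbf{Rereads input}\\
\midrule
Pivot-based greedy~\cite{slide,xie} & 1 & No & Yes & $O(n)$ & $O(1)$ & No\\
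Hull-based~\cite{orourke,slide,xie} & 1 & Yes & Yes & $O(n)$ & $O(n)$ & No\\
Binary search with the test of~\cite{aw} & 1 & Yes & No & $O(n\log n)$ & $O(1)$ & Yes\\
\textbf{Theorem~\ref{thm:lines}} & 1 & Yes & Yes & $O(n)$ & $O(1)$ & Yes\\
\textbf{Theorem~\ref{thm:poly}} & any fixed $d$ & Yes & Yes & $O(n)$ expected & $O(1)$ & Yes\\
\bottomrule
\end{tabular}
\end{table*}

Our contributions are the following.
\begin{enumerate}[leftmargin=*,label={\bfseries C\arabic*:}]
\item We compute an optimal $\epsilon$-PLA of a read-only array online and deterministically, in $O(n)$ time with $O(1)$ words. To our knowledge, no earlier optimal algorithm met both bounds, even offline. The number of page reads is also optimal up to a constant factor.
\item We extend the result to polynomial pieces of every fixed degree. The output is always optimal, the workspace is always $O(1)$ words, and the expected time is $O(n)$.
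\item For $S\geq\log_2n$ bits and integer $1\leq\epsilon\leq n/8$, we show that tracking the extreme slopes takes $\Omega(n\log n/\log S)$ time. Thus \textbf{C1} cannot be obtained by storing the hulls of the existing algorithms more compactly. We also show that an optimal online algorithm needs $\Omega(n/S)$ expected reads on some key.
\end{enumerate}

Section~\ref{sec:prelim} fixes the model. Sections~\ref{sec:lines}, \ref{sec:poly} and~\ref{sec:lower} prove \textbf{C1}, \textbf{C2} and \textbf{C3}. Section~\ref{sec:related} discusses related work, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Error-bounded Fitting}

We allow a separate tolerance at each point.

\begin{definition}[Segmentation]
The input is a sequence of points $(x_i,l_i,u_i)$ with $x_1<\dots<x_n$ and $l_i\leq u_i$. A polynomial $p$ \emph{fits} point $i$ if it satisfies the \emph{lower constraint} $p(x_i)\geq l_i$ and the \emph{upper constraint} $p(x_i)\leq u_i$. A \emph{degree-$d$ segmentation} partitions $\{1,\dots,n\}$ into intervals, called segments, and gives for each a polynomial of degree at most $d$ that fits all its points. It is \emph{optimal} if it has the fewest possible segments.
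\end{definition}

As in~\cite{qin}, consecutive pieces need not meet. An $\epsilon$-PLA of the keys $x_1,\dots,x_n$ is the case $d=1$, $l_i=i-\epsilon$, $u_i=i+\epsilon$.

Making each segment as long as possible, from left to right, is optimal. Indeed, by induction its $k$-th segment ends no earlier than the $k$-th segment of any other segmentation. It therefore suffices to find the longest segment starting at a given point $s$.

We write $P_j$ for the convex set of polynomials of degree at most $d$ that fit $s,\dots,j$. We write $P(L,U)$ for those that satisfy the lower constraints indexed by $L$ and the upper constraints indexed by $U$. A \emph{run} is an interval of indices. A \emph{list} is a sorted set of indices stored as $O(1)$ disjoint runs. It occupies $O(1)$ words, and its $k$-th element can be found in constant time.

Constraints will be discarded by the following rule.

\begin{lemma}[Slack Constraints]\label{lem:slack}
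Let finitely many weak linear inequalities define a nonempty subset $P$ of an affine space. Deleting any collection of them that hold strictly throughout $P$ leaves $P$ unchanged.
\end{lemma}
\begin{proof}
Suppose a point outside $P$ becomes feasible. Walk straight toward it from a point of $P$. The retained inequalities hold along the whole walk, so a deleted one is tight at the last point in $P$. This is a contradiction.
\end{proof}

\subsection{Computational Model}

We use the limited-workspace word RAM~\cite{survey} with word size $w\geq\log_2n$. The input consists of $O(w)$-bit integers in a read-only array, and the output goes to a write-only stream. The \emph{workspace} is all other memory, including any recursion stack. Our algorithms compute exactly, with rationals of $O(w)$ bits. Hidden constants may depend on $d$, but not on $\epsilon$.

\begin{definition}[Online Algorithm]
\emph{Step $j$} lasts from the first read of point $j$ to the first read of point $j+1$ or of the end marker. An algorithm is \emph{online} if, without knowing the input length, it announces irrevocably during step $j$ whether $j$ opens a new segment. If so, it also outputs the finished segment. It may reread earlier points.
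\end{definition}

\subsection{Limitations of Existing Techniques}

Three known techniques come close to our goal. First, the compressed stack of Barba et al.~\cite{barba} computes hulls in $O(n\log_b n)$ time with $O(b\log_b n)$ words. Linear time then requires polynomial space.

Second, Abrahamsen and Walczak~\cite{aw} test two polygons for a separating line in linear time and constant workspace. Such a test locates the end of a segment by doubling and binary search. This costs a logarithmic factor and reads far beyond that end.

Third, Buzer~\cite{buzer} made Megiddo's prune-and-search method~\cite{megiddo} incremental, by working in a lower-dimensional subspace until it becomes infeasible and only then pruning. We adopt this outer scheme. However, Megiddo's rule removes constraints from arbitrary positions, and recording the survivors takes linear space. We need a rule that removes whole blocks.

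\section{Optimal Fitting with Lines}\label{sec:lines}

\begin{theorem}[Optimal PLA in Constant Workspace]\label{thm:lines}
A deterministic online algorithm computes an optimal degree-1 segmentation of a read-only array of $n$ points in $O(n)$ total time with $O(1)$ words of workspace.
\end{theorem}

The section has three parts.
\ding{182}~Section~\ref{sec:walks} gives two subroutines.
\ding{183}~Section~\ref{sec:lazy} gives the algorithm and proves the theorem.
\ding{184}~Section~\ref{sec:index} applies it to index construction.

\subsection{Two Tandem Walks}\label{sec:walks}

A \emph{split} $(A,B)$ divides a list into a nonempty prefix $A$ and a nonempty suffix $B$. For a list of lower constraints, or a list of upper constraints, a \emph{bridge} of the split is a line that satisfies the whole list and is tight at some index of $A$ and some index of $B$.

The next lemma uses the tandem walk of Pilz (see~\cite{barba}) and of Abrahamsen and Walczak~\cite{aw}. We include a proof that needs no general position assumption.

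\begin{lemma}[Tandem Walks]\label{lem:walks}
With $O(1)$ words, and in time linear in the sizes of the lists, one can
(a) find a bridge of a split, and
(b) given lists with $\min L<\max U$, find a line in $P(L,U)$ or report that there is none.
\end{lemma}
\begin{proof}
Both procedures hold two indices $a<b$ and the line $q$ that is tight at their constraints. They work in rounds. A round scans from $a$ and from $b$ alternately, one list element at a time, continuing on one side if the other runs out. When it meets a constraint that $q$ violates, that index replaces the corresponding endpoint and a new round begins. Each endpoint moves in only one direction, and a round that moves an endpoint by $k$ elements costs $O(k)$. The last round is at most one full scan. Hence the total time is linear.

(a) By symmetry, consider lower constraints. Start with $a=\max A$ and $b=\min B$, and scan outward. We maintain that $q$ satisfies all constraints of the list between $a$ and $b$. When a violated $a'$ replaces $a$, the old line satisfies all those strictly between $a'$ and $b$, and the new line lies above it to the left of $x_b$. So the invariant persists, and likewise when $b$ moves. When a round finds no violation, $q$ is a bridge.

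(b) Start with $a=\min L$ and $b=\max U$. Scan $L$ to the right and $U$ to the left. Report infeasibility if a replacement would give $a\geq b$. When a round finds no violation, test $q$ against all of $L$ and $U$. Return $q$ if it passes, and otherwise report infeasibility.

A returned line is feasible, so it remains to consider the case $P(L,U)\neq\emptyset$. For any $p\in P(L,U)$, the difference $\varphi=p-q$ has $\varphi(x_a)\geq0\geq\varphi(x_b)$, so it is nonincreasing. If $q$ violates the lower constraint $a'$, then $\varphi(x_{a'})>0$. Hence $a'<b$, and $\varphi>0$ to the left of $x_{a'}$. The lower constraints left behind in this move, including $a$, are satisfied by $q$, so $p$ satisfies them strictly. Moves of $b$ are symmetric. By Lemma~\ref{lem:slack}, all constraints left behind can be deleted without changing $P(L,U)$. The final $q$ satisfies all the others, so it passes the test.
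\end{proof}

Comparing a line with a bridge shows that one side of the split is slack.

\begin{lemma}[Block Pruning for Lines]\label{lem:side}
Let a split $(A,B)$ of lower constraints have a bridge $q$ of slope $\alpha$, and let the line $p$ satisfy $A\cup B$. If the slope of $p$ is less than $\alpha$, then $p$ satisfies $A$ strictly. If it is greater, then $p$ satisfies $B$ strictly. For upper constraints, $A$ and $B$ exchange roles.
\end{lemma}
\begin{proof}
In the first case $p-q$ is strictly decreasing and is nonnegative at the tight index of $B$. It is therefore positive on $A$. The other cases are symmetric.
\end{proof}

\subsection{The LazyPLA Algorithm}\label{sec:lazy}

Algorithm~\ref{alg:lazy} keeps two lists $L$ and $U$ of at most two runs each. Adjacent runs are not merged. It uses up to two splits of each list.
\begin{itemize}[leftmargin=*]
\item If the list has $R\geq2$ elements, its \emph{size split} cuts after the first $\lfloor R/2\rfloor$ of them. This split bounds the time.
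\item If the list has two runs, its \emph{run split} cuts between them. This split bounds the space.
\end{itemize}
For a slope $\alpha$, the intercepts of the lines of that slope in $P(L,U)$ form the possibly empty interval
\begin{equation}\label{eq:interval}
I_\alpha=\Big[\max_{i\in L}(l_i-\alpha x_i),\ \min_{i\in U}(u_i-\alpha x_i)\Big].
\end{equation}

\begin{algorithm}[t]
\caption{LazyPLA, for the segment starting at $s$}\label{alg:lazy}
\begin{algorithmic}
\STATE $j\gets s$;\ \ $L\gets\{s\}$;\ \ $U\gets\{s\}$;\ \ $p\gets$ the constant $l_s$
\LOOP
\STATE For each size split and run split of $L$ and of $U$, compute the slope $\alpha$ of its bridge and the interval $I_\alpha$
\STATE $e\gets j$
\REPEAT
\STATE $e\gets e+1$; if the input has ended, output $p$ and stop
\STATE Intersect each $I_\alpha$ with $[l_e-\alpha x_e,\,u_e-\alpha x_e]$
\IF{some $I_\alpha$ is nonempty}
\STATE Accept $e$ and set $p(x)\gets\alpha x+\min I_\alpha$
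\ENDIF
\UNTIL{every $I_\alpha$ is empty}
\STATE $E\gets\{j+1,\dots,e\}$
\IF{$P(L\cup E,U\cup E)=\emptyset$}
\STATE Output $p$ and start a new segment with $s\gets e$
\ENDIF
\STATE Accept $e$ and let $p$ be a line in $P(L\cup E,U\cup E)$
\STATE For each split, delete the side that Lemma~\ref{lem:side} gives for $p$
\STATE Append the run $E$ to both lists and set $j\gets e$
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:lines}]
Call one iteration of the outer loop a \emph{phase}.

\noindent\textbf{Correctness.}
We show that every phase starts with
\begin{equation}\label{eq:invariant}
p\in P(L,U)=P_j .
\end{equation}
This holds initially. Given~\eqref{eq:invariant}, after point $e$ is processed, $I_\alpha$ is exactly the set of intercepts of lines of slope $\alpha$ in $P_e$. Also $P(L\cup E,U\cup E)=P_e$. Lemma~\ref{lem:walks}(b) applies to this set because $j\in L$ and $e>j$. So $e$ is accepted exactly when $P_e\neq\emptyset$, and this is decided before $e+1$ is read. The line $p$ always fits the accepted points.

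Suppose the phase reaches the deletion. Then $P_e$ is nonempty and convex, and contains no line with any of the chosen slopes. For each chosen $\alpha$, the slopes of all lines in $P_e$ thus lie on the same side of $\alpha$ as the slope of $p$. By Lemma~\ref{lem:side}, every deleted constraint holds strictly throughout $P_e$. Lemma~\ref{lem:slack} now restores~\eqref{eq:invariant}.

\noindent\textbf{Space.}
If a list has two runs, its run split deletes one of them. Its size split deletes a prefix or a suffix, which cannot divide a run in two. At most one run survives, and one is appended. Everything else occupies $O(1)$ words, and each stored rational is computed from $O(1)$ input numbers.

\noindent\textbf{Time.}
Let $\Delta_t\geq1$ be the number of new points read in phase $t$, counting the end marker. Let $R_t$ be the size of either list at the start of that phase. Then $R_1=1$, and the size split gives
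\[
R_{t+1}\leq (R_t+1)/2+\Delta_t .
\]
Summing yields $\sum_tR_t\leq2+3\sum_t\Delta_t$. By Lemma~\ref{lem:walks}, a phase takes time linear in $\Delta_t$ and the two list sizes. Finally, $\sum_t\Delta_t$ is the length of the segment. Adding over all segments gives $O(n)$.
\end{proof}

\subsection{Application to Index Construction}\label{sec:index}

\begin{corollary}\label{cor:index}
(a) A PGM-Index in which every level is an optimal PLA of the level below can be built in $O(n)$ time, with $O(1)$ words beyond the keys and the index itself.
(b) Suppose the input is stored in pages of $Q$ points. With an LRU cache of a sufficiently large constant number of pages, LazyPLA makes $O(1+n/Q)$ page reads, without knowing $Q$.
\end{corollary}
\begin{proof}
(a) Run the algorithm on each finished level in turn. Any two points are fitted by a line, so the level sizes decrease geometrically.

(b) Find the middle of a list by walking along it. The algorithm then holds $O(1)$ input positions, and updates a position only by moving it one place or by copying another. During any $Q$ consecutive operations, every position stays within distance $Q$ of one of the $O(1)$ positions held at the start. These operations touch $O(1)$ pages, and LRU loads each at most once. There are $O(n)$ operations in total.
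\end{proof}

\textbf{Remarks.}
LazyPLA has the same breakpoints as the hull-based algorithms, so results about their segment counts apply to it unchanged. For example, running it on $t$ chunks in parallel adds at most $t-1$ segments~\cite{qin}, and now needs only $O(1)$ words per thread.

\section{Extension to Every Fixed Degree}\label{sec:poly}

\begin{theorem}[Optimal Piecewise Polynomials]\label{thm:poly}
For every fixed $d$, a randomized online algorithm computes an optimal degree-$d$ segmentation of a read-only array of $n$ points. It is always correct, always uses $O(1)$ words, and takes $O(n)$ expected time on every input.
\end{theorem}

We need replacements for both lemmas of Section~\ref{sec:walks}.
\ding{182}~Section~\ref{sec:prune} replaces the comparison of slopes by a count of real roots.
\ding{183}~Section~\ref{sec:solver} replaces the tandem walks by random sampling.
\ding{184}~Section~\ref{sec:extend} combines them by recursion on dimension.

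Let $\Pi$ be the space of polynomials of degree at most $d$. A \emph{flat} is an affine subspace of $\Pi$. We state the next two lemmas for lower constraints. Negation gives them for upper constraints.

\subsection{Block Pruning for Polynomials}\label{sec:prune}

Let $B_1,\dots,B_{d+1}$ be nonempty index sets, called \emph{blocks}, each entirely to the left of the next. The \emph{span} of a block is the smallest real interval containing its $x_i$. A \emph{tangent} is a polynomial in $\Pi$ that satisfies all the blocks and is tight somewhere in each. The next lemma is an instance of the known existence of common tangents to well-separated sets (see~\cite{bhj}).

\begin{lemma}[Tangent]\label{lem:tangent}
There is exactly one tangent.
\end{lemma}
\begin{proof}
If two polynomials both satisfy a block and are each tight somewhere in it, their difference has a root in its span. Two tangents thus agree at $d+1$ distinct points, so they are equal.

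For existence, use induction on the total size of the blocks. If all are singletons, interpolate. Otherwise take a block $B$ with $|B|\geq2$. For $i\in B$, let $q_i$ be the tangent obtained when $B$ is replaced by $\{i\}$. Each difference $q_i-q_{i'}$ has a root in each of the other $d$ spans. It is therefore either zero or without roots in the span of $B$. So the $q_i$ are totally ordered on that span, and the largest one is a tangent of the original blocks.
\end{proof}

Let $q$ be the tangent. Let $z_k$ be the right end of the span of $B_k$, and let $z_0=x_{\min B_1}-1$. The \emph{test hyperplanes} of the blocks are
\[
H_{k,h}=\{p\in\Pi:\ p^{(h)}(z_k)=q^{(h)}(z_k)\}
\]
for $0\leq k\leq d+1$ and $0\leq h\leq d$.

We use the Budan--Fourier theorem~\cite[Ch.~2]{bpr}. For a nonzero $\varphi\in\Pi$, let $V(z)$ count the sign changes in $\varphi(z),\varphi'(z),\dots,\varphi^{(d)}(z)$, ignoring zeros. The theorem says that for $z<z'$, the number of roots of $\varphi$ in $(z,z']$ is at most $V(z)-V(z')$.

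\begin{lemma}[Block Pruning]\label{lem:prune}
Let $F$ be a flat of positive dimension. Let $P\subseteq F$ be a nonempty convex set of polynomials that satisfy all the blocks. Suppose $P$ is disjoint from every test hyperplane that does not contain $F$. Then some block holds strictly throughout $P$. Given $q$ and any one $p\in P$, such a block can be found in constant time.
\end{lemma}
\begin{proof}
Write $\varphi=p-q$. Each test hyperplane either contains $P$ or misses it. By convexity, the sign of each $\varphi^{(h)}(z_k)$ is the same for all $p\in P$. The hyperplanes $H_{0,0},\dots,H_{0,d}$ meet only in $q$, so one of them does not contain $F$. Hence $q\notin P$, and $\varphi\neq0$.

The $d+2$ numbers $V(z_0)\geq\dots\geq V(z_{d+1})$ lie in $\{0,\dots,d\}$ and do not depend on $p$. Choose $k$ with $V(z_{k-1})=V(z_k)$. For every $p\in P$, the difference $\varphi$ has no root in $(z_{k-1},z_k]$, which contains the span of $B_k$. It is nonnegative at the index of $B_k$ where $q$ is tight, so it is positive on the whole span. Thus $p(x_i)>q(x_i)\geq l_i$ for all $i\in B_k$.
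\end{proof}

\subsection{A Constant-Workspace Solver}\label{sec:solver}

We apply Clarkson's sampling method~\cite{clarkson} to a constant number of groups of constraints, in the manner of Chan~\cite{chan}. The conditions below describe a violator space~\cite{violator}. What matters here is that a suspended recursive call needs only $O(1)$ \emph{bits}.

\begin{lemma}[Solver]\label{lem:solver}
Let $\delta$ be a constant. Suppose each set $G$ of constraints has a solution $\sigma(G)$ of $O(1)$ words such that:
\begin{enumerate}[label=(\roman*)]
\item $\sigma(G)$ violates no constraint of $G$;
\item if $G\subseteq G'$ and $\sigma(G)$ violates no constraint of $G'$, then $\sigma(G')=\sigma(G)$;
\item $G$ has a \emph{basis}, that is, a subset of size at most $\delta$ with the same solution.
\end{enumerate}
Suppose also that accessing a constraint, testing a violation, and solving an instance of constant size take constant time. Then $N=O(n)$ constraints can be solved in $O(N+1)$ expected time with $O(1)$ words.
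\end{lemma}
\begin{proof}
Fix a basis $B$ of $G$. By (i) and (ii), every set between $B$ and $G$ has solution $\sigma(G)$. It follows that if $R\subseteq G$ and $\sigma(R)$ violates a constraint of $G$, then it violates one of $B$. Otherwise we would have $\sigma(R)=\sigma(R\cup B)=\sigma(G)$.

\noindent\textbf{Algorithm.}
Choose powers of two $c\geq2\delta^2+1$ and $r\geq2c(2\delta+1)$. Treat the input as a sequence, padded by repetition to a power of two. If it is shorter than $r^2$, solve it directly. Otherwise cut it into $r^2$ consecutive groups of equal length. Start with an empty set $W$ of groups, and repeat the following.
\begin{enumerate}
\item Draw $r$ groups uniformly and independently.
\item Recursively solve these groups together with $W$, repeating groups so that there are exactly $cr$.
\item Scan the sequence to find the set $X$ of groups that contain a violated constraint.
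\item If $X=\emptyset$, return the solution. Otherwise, if $|X|\leq2\delta r$, add $X$ to $W$.
\end{enumerate}
The answer is correct by (ii). Each enlargement of $W$ brings in a new element of $B$, so there are at most $\delta$ enlargements. Hence step 2 never needs more than $r+2\delta^2r\leq cr$ groups.

\noindent\textbf{Number of iterations.}
Imagine $r+1$ draws, and fix a basis of their union with $W$. For each basis element outside $W$, mark one draw that contains it. Omitting an unmarked draw does not change the solution. So at most $\delta$ draws are violated by the solution of $W$ and the other $r$ draws. By symmetry, $\mathbf E|X|/r^2\leq\delta/(r+1)$. Markov's inequality gives $|X|\leq2\delta r$ with probability at least $1/2$. The expected number of iterations is therefore at most $2\delta+1$.

\noindent\textbf{Space.}
A suspended call stores only $W$ and the $cr$ group numbers passed to its child. These take $O(1)$ bits. The length of a sequence is determined by its depth, and the depth is $O(\log N)$. So the whole stack fits in $O(1)$ words. A returned solution is used in one scan and is then discarded or passed up, so only one is stored at any time.

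\noindent\textbf{Time.}
A position at depth $k$ is translated into an input position through the stored group numbers in $O(k+1)$ time. The expected number of calls at depth $k$ is at most $(2\delta+1)^k$. Each has length at most $2N(c/r)^k$ and makes $O(1)$ expected scans. The expected total is $O\big(N\sum_k(k+1)2^{-k}\big)=O(N)$.
\end{proof}

We apply the lemma to two problems.

\textbf{Tangents.} Let $\sigma(G)$ be the tangent of the blocks $(G\cap B_k)\cup\{\min B_k\}$. Condition (i) is immediate. Conditions (ii) and (iii) follow from uniqueness in Lemma~\ref{lem:tangent}, with $\delta=d+1$.

\textbf{Feasibility in a flat $F$.} Let $\sigma(G)$ be the member of $F$ that satisfies $G$ and has the coefficient vector of least Euclidean norm. If there is none, let $\sigma(G)=\bot$, which violates nothing. Conditions (i) and (ii) are immediate. Helly's theorem gives (iii) with $\delta=d+2$. In the infeasible case, apply it to the constraints. In the feasible case, apply it to the constraints together with the set of members of $F$ of strictly smaller norm. An instance of constant size is solved by projecting the origin onto each flat defined by a subset of its constraints and taking the best feasible projection.

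\subsection{The Recursive Algorithm}\label{sec:extend}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
We define a procedure $\textsc{Extend}(F,L,U,j,p)$. It requires lists of at most $2d+2$ runs each, contained in $\{s,\dots,j\}$, with
\begin{equation}\label{eq:flat}
p\in F\cap P(L,U)=F\cap P_j .
\end{equation}
It returns the largest $j^*$ with $F\cap P_{j^*}\neq\emptyset$, together with a member of that set. A segment is computed by $\textsc{Extend}(\Pi,\{s\},\{s\},s,l_s)$.

If $F$ is a single polynomial, the procedure tests it against successive points. Otherwise it repeats the following phase.
\begin{enumerate}[leftmargin=*]
\item Partition each list into $d+1$ consecutive blocks in up to two ways. If the list has $R\geq d+1$ elements, make one partition with at least $\lfloor R/(d+1)\rfloor$ elements per block. If it has $\nu\geq d+1$ runs, make another whose blocks each consist of at least $\lfloor\nu/(d+1)\rfloor$ whole runs. Compute the tangent and test hyperplanes of each partition.
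\item For each test hyperplane $H\not\supseteq F$, look for a member of $F\cap H\cap P(L,U)$. If there is one, call \textsc{Extend} on $F\cap H$ with that member, index $j$, and copies of the lists. Let $j'$ be the largest of $j$ and the returned indices, and keep a member of $F\cap P_{j'}$.
\item If the input ends at $j'$, return $j'$. Otherwise put $E=\{j+1,\dots,j'+1\}$ and look for $p\in F\cap P(L\cup E,U\cup E)$. If there is none, return $j'$.
\item For each partition, delete the block given by Lemma~\ref{lem:prune}. Append $E$ to both lists and set $j\gets j'+1$.
\end{enumerate}

\noindent\textbf{Correctness.}
Use induction on $\dim F$. The recursive calls inherit~\eqref{eq:flat}, and the set examined in step 3 is $F\cap P_{j'+1}$. So any returned index is correct. In step 4 this set is nonempty. By the choice of $j'$, it misses every test hyperplane not containing $F$. Lemmas~\ref{lem:prune} and~\ref{lem:slack} therefore restore~\eqref{eq:flat}.

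No call reads position $i+1$ before some call has established $P_i\neq\emptyset$. We can thus accept $i$ just before position $i+1$ is first read. When the outermost call returns $j^*$, nothing beyond position $j^*+1$ has been read. Hence the algorithm is online.

\noindent\textbf{Space.}
The partition by runs removes at least $\lfloor\nu/(d+1)\rfloor$ runs. The partition by size adds at most one run, and $E$ adds one. The new count is at most $\nu-\lfloor\nu/(d+1)\rfloor+2$, which is at most $2d+2$ whenever $\nu\leq2d+2$.

At most $d+2$ calls of \textsc{Extend} are active at once. Every tangent interpolates $d+1$ input constraints, and every flat is an intersection of at most $d+1$ test hyperplanes. So all numbers have $O(w)$ bits, and the workspace is $O(1)$ words.

\noindent\textbf{Time.}
The solver's answers do not depend on its random choices. The sequence of calls is therefore fixed by the input, and we may add their expected costs. We claim that a call costs $O(|L|+|U|+j^*-j+1)$, with a constant depending on $d$ and $\dim F$. This is clear when $\dim F=0$.

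Let $R_t=|L|+|U|$ at the start of phase $t$, and let $\Delta_t=j'+1-j\geq1$. A phase makes $O(1)$ solver calls and $O(1)$ recursive calls. By Lemma~\ref{lem:solver} and induction, it costs $O(R_t+\Delta_t)$. The partitions by size give
\[
R_{t+1}\leq\frac{d}{d+1}R_t+2+2\Delta_t,
\]
so $\sum_tR_t\leq(d+1)(R_1+4\sum_t\Delta_t)$. The $\Delta_t$ sum to $j^*-j+1$ for the initial value of $j$. This proves the claim, and adding over the segments gives $O(n)$.
\end{proof}

\textbf{Remarks.}
Randomness is used only in Lemma~\ref{lem:solver}. A deterministic solver with the same bounds for the two problems above would make Theorem~\ref{thm:poly} deterministic. The hidden constant grows rapidly with $d$.

\section{Lower Bounds}\label{sec:lower}

The hull-based algorithms know the least and greatest feasible slopes after every key, and the greedy algorithms spend constant time on every key. LazyPLA has neither property. We show that it cannot be given either one.

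\begin{theorem}[Limits of Small Workspace]\label{thm:lower}
Let $1\leq\epsilon\leq n/8$ be an integer, and let $S\geq\log_2n$. Consider $\epsilon$-PLA on at most $n$ integer keys of magnitude $O(n^3)$, and possibly randomized algorithms whose state has $S$ bits.
\begin{enumerate}[label=(\alph*)]
\item Suppose that on every input fitted by one line, an algorithm outputs the least slopes in $P_2,P_3,\dots$ in order, and the whole output is correct with probability at least $2/3$. Then its expected time on some such input is $\Omega(n\log n/\log S)$. It need not be online.
\item Suppose an online algorithm always produces an optimal $\epsilon$-PLA. Then on some input, some step makes $\Omega(n/S)$ expected reads.
\end{enumerate}
\end{theorem}

We encode an interval covering problem in the keys, and then reduce from a guessing game.

\subsection{Encoding Intervals as Keys}

Let $N=\lfloor(n-4\epsilon+1)/2\rfloor\geq n/4$, and take integer \emph{radii} $\rho_1,\dots,\rho_N\in[0,N]$. Call $t$ \emph{covered} if $|t-i|<\rho_i$ for some $i$. Note that $2N$ is never covered.

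Put $M=20n^2$ and write the keys as $x_j=Mj+o_j$. An increasing line with inverse $g$ fits key $j$ exactly when $g(j-\epsilon)\leq x_j\leq g(j+\epsilon)$. We represent the line by $G(z)=g(z+\epsilon)-M(z+\epsilon)$. The condition becomes
\begin{equation}\label{eq:G}
G(j)\geq o_j-\epsilon M,\qquad G(j-2\epsilon)\leq o_j+\epsilon M .
\end{equation}
A \emph{floor key of value $v$} has $o_j=\epsilon M+v$, and its main constraint is $G(j)\geq v$. A \emph{ceiling key of value $v$} has $o_j=-\epsilon M+v$, and its main constraint is $G(j-2\epsilon)\leq v$.

Every input begins with the same kind of \emph{prefix}, of length $n_0=N+4\epsilon-1$. For $j\leq N$, key $j$ is a floor key of value $\rho_j^2-j^2$. For $1\leq k<4\epsilon$, key $N+k$ has offset $\epsilon M-kM/2$.

For $1\leq t\leq2N$, define the line
\[
T_t(z)=t^2-2tz=(z-t)^2-z^2 .
\]
We have $|T_t(z)|\leq3n^2$ for $|z|\leq n$, and we only use values $|v|\leq3n^2$. Apart from the main constraints, every lower bound in~\eqref{eq:G} is at most $-M/2$ and every upper bound is at least $M/2$. All the $T_t$ satisfy these. Consequently,
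\begin{equation}\label{eq:cover}
T_t\text{ fits the prefix}\iff t\text{ is not covered}.
\end{equation}
In both inputs below, consecutive offsets drop by at most $M/2+6n^2<M$, so the keys increase. Every line that fits the prefix is increasing, since $n_0-1>2\epsilon$. Each $T_t$ represents an increasing line, since $M>2t$.

\textbf{Input A.} For $t=1,\dots,N$, let key $n_0+t$ be a ceiling key of value $T_t(z_t)$, where $z_t=n_0+t-2\epsilon>N+t$. For $t'\leq N$ and $t'\leq t\leq2N$,
\[
T_t(z_{t'})-T_{t'}(z_{t'})=(t-t')(t+t'-2z_{t'})\leq0 .
\]
Hence $T_{2N}$ fits the whole input. For $t\leq N$, the line $T_t$ fits the first $n_0+t$ keys exactly when $t$ is not covered.

Any $G$ that fits those keys has $G(t)\geq-t^2=T_t(t)$ and $G(z_t)\leq T_t(z_t)$. Its slope is thus at most $-2t$, with equality only if $G=T_t$. So \emph{the least slope in $P_{n_0+t}$ equals $1/(M-2t)$ if and only if $t$ is not covered.}

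\textbf{Input B$(t)$}, for $1\leq t\leq N$. After the prefix, place a ceiling key of value $T_t(N+2\epsilon)$ and then a floor key of value $T_t(n_0+2)$. If $G$ fits all the keys, then $G-T_t$ is nonnegative at $t$, nonpositive at $N+2\epsilon$, and nonnegative at $n_0+2$. This forces $G=T_t$. By~\eqref{eq:cover}, \emph{one line fits this input if and only if $t$ is not covered.}

\subsection{A Guessing Game}

There are $J$ boxes of $m$ cells each. Independently, each box contains a \emph{needle} in one uniformly random cell with probability $\lambda$, and is otherwise empty. A player receives $S$ bits of advice, which may depend on all the needles. The player probes cells adaptively and declares, box by box, whether each is empty. A box is revealed for free once it has been declared. The player may use random bits independent of the needles.

\begin{lemma}[Guessing]\label{lem:guess}
Let $\lambda\leq1/200$ and $\lambda J\geq4S+16$. The probability that all $J$ declarations are made correctly with at most $Jm/8$ probes is at most $1/25$.
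\end{lemma}
\begin{proof}
First run the player with a fixed advice string. Call a declaration \emph{blind} if a fraction $f\leq1/2$ of the box has been probed and no needle has been seen there. Given the history, the box then contains a needle with probability
\[
\lambda(1-f)/(1-\lambda f)\in[\lambda/2,\lambda].
\]
Either declaration is wrong with probability at least $\lambda/2$. So the probability of making at least $J/2$ blind declarations, all correct, is at most $e^{-\lambda J/4}$. The probability that this happens for some advice string is at most $2^Se^{-\lambda J/4}\leq e^{-4}<1/50$.

By Markov's inequality, more than $J/4$ boxes contain needles with probability at most $4\lambda\leq1/50$. With at most $Jm/8$ probes, at most $J/4$ boxes are more than half probed. So unless there are more than $J/4$ needles, at least $J/2$ declarations are blind. Adding the two probabilities proves the lemma.
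\end{proof}

\subsection{Proof of the Lower Bounds}

A \emph{group of scale $m$} is an interval of positions divided into $K$ \emph{slots} of length $4m$. Each slot except the first has a box, formed by its first $m$ positions. It also has a \emph{test position}, immediately before the slot. A needle in the box has radius $2m$. It covers the test position of its own slot, no other test position of the group, and nothing outside the group. We let $\rho_i$ be the largest radius of a needle at $i$, or $0$ if there is none.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Let $K=1+400S(4S+16)$ and $h=\lfloor\log_K(N/4)\rfloor$. If $h<1$, the claimed bound is $O(n)$, and writing the output already takes linear time. Otherwise $h=\Omega(\log n/\log S)$ and $h\leq S$.

We use $h$ levels of groups. Those of level $k\in\{0,\dots,h-1\}$ have scale $K^k$. Pack as many disjoint groups of level $h-1$ as possible into $\{1,\dots,N\}$. They occupy at least $N/2$ positions. The slots of level $k$ are the groups of level $k-1$. Fill all boxes independently with $\lambda=1/(200h)$, and run the algorithm on Input A.

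Say that the \emph{frontier} is $t$ between the outputs for keys $n_0+t-1$ and $n_0+t$. Charge a read of key $i$ to a group if $i$ and the frontier lie in different slots of that group. Since the groups are nested, no read is charged twice.

Fix a group, of scale $m$. Call one of its boxes \emph{clean} if no needle of another level covers its test position. At each level, a position can be covered from at most two boxes. So a box fails to be clean with probability at most $2\lambda h=1/100$. Except with probability $1/50$, the number $J$ of clean boxes is at least $(K-1)/2$. In that case $\lambda J\geq4S+16$.

Which boxes are clean depends only on the other levels. Condition on the contents of all boxes except the clean boxes of this group. The algorithm then plays the guessing game on the clean boxes.
\begin{itemize}[leftmargin=*]
\item Its state when the frontier enters the group is the advice.
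\item Its output at the test position of a clean box is the declaration, since that position is covered exactly when the box contains a needle.
\item A read in an undeclared clean box is simulated by one probe. The frontier is then in an earlier slot, so this read is charged to the group.
\item Every other read can be simulated for free.
\end{itemize}
By Lemma~\ref{lem:guess}, more than $(K-1)m/16$ reads are charged to the group with probability at least $2/3-1/50-1/25>1/2$. The expected charge is thus at least $1/256$ of the group's length $4Km$. Summing over all groups and levels gives at least $hN/512$ expected reads. Some fixed input attains this average.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Use a single group with $\lambda=1/200$, $J=200(4S+16)$ boxes, $K=J+1$, and scale $m=\lfloor N/(4K)\rfloor$. If $m=0$ the claim is trivial, since every step reads a key. Otherwise $m=\Omega(n/S)$.

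The prefix is fitted by $T_{2N}$, and the input could end there. So the algorithm makes no cut in the prefix. Take as advice its state just before it first reads key $n_0+1$.

For each box, with test position $t$, restart from this state and simulate the last two steps on Input B$(t)$. The algorithm opens a new segment exactly when the box contains a needle. This player is always correct, so by Lemma~\ref{lem:guess} it makes at least $\frac{24}{25}\cdot\frac{Jm}{8}$ expected probes. These are spread over $2J$ simulated steps, each distributed as in a real execution. Hence some step on some fixed input makes at least $m/17$ expected reads.
\end{proof}

\textbf{Remarks.}
By part (a), any linear-time algorithm that maintains the extreme lines needs $n^{\Omega(1)}$ bits, however it represents its hulls. With $O(1)$ words of $\Theta(\log n)$ bits, maintaining those lines takes $\Omega(n\log n/\log\log n)$ time. In that setting it is strictly harder than the segmentation problem it was introduced to solve.

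\section{Related Work}\label{sec:related}

\textbf{Piecewise Linear Approximation.}
O'Rourke~\cite{orourke} gave the first online linear-time optimal algorithm, and~\cite{slide,xie} give equivalent hull-based ones along with greedy alternatives. Buragohain et al.~\cite{bss} save space in streams by approximating the hulls, at the price of a larger error. We keep both the error bound and the segment count exact, and use rereading instead.

\textbf{Learned Index Structures.}
Much of the theory concerns the number of segments on random keys. Quadratic coverage in $\epsilon$ is studied in~\cite{flv,qin}. Chen and Zhang~\cite{chen} report limiting coverage constants of about $3.54$ for optimal fitting and $2.56$ for fitting through the first point of each segment. The loss from a fixed pivot therefore persists on random data. Our algorithms make no distributional assumption.

\textbf{Limited Workspace.}
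See~\cite{survey} for a survey. The closest results are the tangent algorithms of~\cite{aw,barba}, which solve one fixed instance. Linear programming on read-only input is studied by Chan and Chen~\cite{cc}, who obtain expected linear time with $O(\log n)$ words in fixed dimension, and by De et al.~\cite{de}. Both treat offline problems. Our lower bounds combine a union bound over memory states, as in Borodin and Cook~\cite{bc}, with charging at many scales, as in P\u{a}tra\c{s}cu and Demaine~\cite{pd}. The guessing game is a relative of Yao's box problem~\cite{yao}.

\section{Conclusion}\label{sec:conclusion}

When the keys remain readable, an optimal $\epsilon$-PLA can be computed online with the same asymptotic total time and workspace as a greedy one. With randomization, the same holds for polynomial pieces of every fixed degree. In constant workspace, the remaining differences from greedy fitting, rereading and an occasional long step, cannot be removed. Our results are asymptotic, and we have not measured running times. We leave open whether Theorem~\ref{thm:poly} can be made deterministic for $d\geq2$.

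\end{document}
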